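# The Uncapacitated Lot-Sizing Problem with Sales, Safety Stocks and Nested Set-up Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Loparic, Pochet and Wolsey described the convex hull of uncapacitated lot-sizing with sales and safety stocks when the set-ups of different periods are independent. We let the set-ups follow a path in an acyclic network of machine states. The network is called nested if, whenever two paths separate and then first meet again, one of them permits production in every period in which the other does. For every nested network, and for demands of arbitrary sign, we give a complete linear description in the production, sales and arc variables. This includes the convex hull, in its natural variables, of the model with sales, safety stocks and start-ups, where immediate restarts are allowed. Conversely, when the first period has an independent set-up, only nested networks admit, for all data, a description with coefficients $0,\pm1$ on production and sales. Finally we separate the inequalities by submodular function minimization, with no sign restriction on the demands.

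**Keywords:** lot-sizing, start-ups, mixed integer programming, convex hull, separation, submodular functions.

## 1 Introduction

The convex hull of the uncapacitated lot-sizing model was found by Barany, Van Roy and Wolsey [2]. Complete descriptions followed for fixed non-negative demands with start-ups [12], with fixed charges on stocks [13] and with backlogging [5]. Loparic, Pochet and Wolsey [6] introduced bounded sales and lower bounds on stocks. They showed that the resulting problem, $ULS^3$, is described by their $(t,S,R)$ inequalities. Buying and backlogging are considered together with sales in [14], and valid inequalities for general capacitated paths are given in [1].

The closest results to ours are those of [6] and [12]. The first has no interaction between set-ups, and the second has neither sales nor negative demands. Start-ups are listed as an open direction in [6], and the separation algorithm given there needs non-decreasing safety stocks, apart from one special case. We settle both questions. The first is a special case of a theorem on general set-up rules which, to our knowledge, is new even without sales and safety stocks.

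Let $N=\{1,\dots,n\}$ and $[t]=\{1,\dots,t\}$, and write $a(S)=\sum_{j\in S}a_j$ for any vector $a$. Period $j$ has a rational sales bound $u_j\ge0$ and a rational demand $d_j$ of arbitrary sign. We put $d_{1t}=d([t])$. As in [6], an initial stock $L_0$ and safety stocks $L_j$ are modelled by adding $L_j-L_{j-1}$ to $d_j$.

A *set-up network* is an acyclic digraph $G=(V,A)$, possibly with parallel arcs, with a source $o$ and a sink $e$. An $o$–$e$ path is a *schedule*, and every node and arc lies on a schedule. Each arc $a$ has a *label* $\Lambda(a)\subseteq N$, the set of periods in which it permits production. Labels respect time: if $a$ precedes $a'$ on a path, then every period of $\Lambda(a)$ is smaller than every period of $\Lambda(a')$. The label $\Lambda(P)$ of a path is the union of the labels of its arcs. We say that $P$ *meets* $Q\subseteq N$ if $\Lambda(P)\cap Q\ne\emptyset$.

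The variables are the production $x_j$, the sales $v_j$ and the arc variables $\phi_a$. With the abbreviation $y_j=\sum_{a:\,j\in\Lambda(a)}\phi_a$, the feasible set $X(G)$ is given by

$$x([t])\ge v([t])+d_{1t}\qquad (t\in N),\tag{1}$$

$$0\le v_j\le u_j\qquad (j\in N),\tag{2}$$

$$0\le x_j\le My_j\qquad (j\in N),\tag{3}$$

$$\phi\ \text{is a non-negative } o\text{–}e\text{ flow of value }1,\tag{4}$$

$$\phi\ \text{integral}.\tag{5}$$

Throughout, $M$ is a rational constant with $M\ge\max_{0\le t\le n}(d_{1t}+u([t]))$, so that production is effectively uncapacitated. Problem $ULS^3$ corresponds to the *ordinary network*. It has nodes $0,\dots,n$ and two arcs from $j-1$ to $j$, labelled $\{j\}$ and $\emptyset$.

A *lens* is a pair of distinct paths with the same first node, the same last node and no other common node. We call $G$ **nested** if every lens $(P,P')$ satisfies
$$\Lambda(P)\subseteq\Lambda(P')\quad\text{or}\quad\Lambda(P')\subseteq\Lambda(P).$$

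Section 2 contains the main result, a description of $\operatorname{conv}(X(G))$ for every nested network. Section 3 applies it to start-ups, to machines with several readiness levels and to hierarchical set-ups. Section 4 proves the converse for networks that begin with an independent set-up. Section 5 treats separation, and Section 6 lists some remaining questions.

## 2 The Convex Hull

We begin with the instance $d=(3,-2,4,1)$, $u=(1,1,1,1)$ of [6]. One of its $(t,S,R)$ inequalities can be written as
$$x_1+x_2+3y_3+(y_3+y_4)\ge 6+v_1+v_3.$$
The bracket serves only to detect a set-up in period 3 or 4. Any other non-negative expression that is at least one in that event can take its place. For example, if $z_4$ denotes a start-up in period 4, we may use $y_3+z_4$.

To generalize this, we define for $R,Q\subseteq N$:

1. $D_t^R=d_{1t}+u(R\cap[t])$ for $0\le t\le n$;
2. $b_i^R=\max_{0\le t\le i}D_t^R$ for $0\le i\le n$;
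3. $w_i^R=b_i^R-b_{i-1}^R\ge0$ for $i\in N$;
4. a set $C\subseteq A$ *guards* $Q$ if every schedule that meets $Q$ uses an arc of $C$.

The numbers $b_i^R$ come from [6]. The use of a separate arc set for each increment $w_i^R$ is in the spirit of the dicut collection inequalities of Rardin and Wolsey [9].

**Proposition 2.1** *Let $t\in N$, $T=[t]$ and $S,R\subseteq T$ with $w_t^R>0$. For each $i\in T$ let $C_i$ guard $S\cap[i]$. Then the $(t,S,R,C)$ inequality*
$$x(T\setminus S)+\sum_{i\in T}w_i^R\,\phi(C_i)\ \ge\ v(R)+d_{1t}\tag{6}$$
*is valid for $X(G)$, whether or not $G$ is nested.*

**Proof.** We adapt the validity argument of [6]. Take a point of $X(G)$ with schedule $P$. Let $k=\min(\Lambda(P)\cap S)$, with $k=t+1$ if this set is empty. Choose $\tau\le k-1$ with $D_\tau^R=b_{k-1}^R$. There is no production in $S\cap[\tau]$, so
$$x(T\setminus S)\ge x([\tau])\ge v(R\cap[\tau])+d_{1\tau}.$$
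Moreover $\phi(C_i)\ge1$ for $k\le i\le t$, and $b_t^R=D_t^R$ because $w_t^R>0$. Hence
$$\sum_{i\in T}w_i^R\phi(C_i)\ge b_t^R-b_{k-1}^R=D_t^R-D_\tau^R\ge v(R\setminus[\tau])+d_{1t}-d_{1\tau}.$$
The sum of these two inequalities is (6). ∎

**Theorem 2.2** *If $G$ is nested, then (2)–(4) and the inequalities (6) describe $\operatorname{conv}(X(G))$.*

The proof uses five lemmas. The first two express the inequalities, and the cost of a schedule, in terms of the sets that a schedule fails to meet. The other three decompose a fractional flow into schedules that meet all the relevant sets as often as possible.

For a point $(x,v,\phi)$ satisfying (2)–(4), let
$$\rho(Q)=\min\{\phi(C):C\text{ guards }Q\}.$$
The function $\rho$ is non-decreasing. It takes values in $[0,1]$, since the arcs leaving $o$ guard every set. For $S,R\subseteq N$ put
$$g(S,R)=x(N\setminus S)+u(R)-v(R)-\sum_{i\in N}w_i^R\bigl(1-\rho(S\cap[i])\bigr).\tag{7}$$

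**Lemma 2.3** *A point satisfying (2)–(4) satisfies all inequalities (6) if and only if $g(S,R)\ge0$ for all $S,R\subseteq N$. If it violates one of them, it violates one with $\phi(C_i)=\rho(S\cap[i])<1$ for all $i\in T$.*

**Proof.** In (6) we have $\sum_{i\in T}w_i^R=d_{1t}+u(R)$. So (6) can be written as
$$x(T\setminus S)+u(R)-v(R)-\sum_{i\in T}w_i^R\bigl(1-\phi(C_i)\bigr)\ge0.\tag{8}$$
The left side is at least $g(S\cup(N\setminus T),R)$. Thus $g\ge0$ implies (6).

Now suppose $g(S,R)<0$. Let $t$ be the last index whose term in the sum in (7) is positive. Then $w_t^R>0$, and $\rho(S\cap[i])<1$ for $i\le t$. Replacing $S,R$ by $S\cap T,R\cap T$ does not alter the first $t$ terms of the sum. If the $C_i$ are minimum guards, the left side of (8) is then at most $g(S,R)$, which is negative. ∎

For a schedule $P$, let $k_P(S)=\min(\Lambda(P)\cap S)$, with value $n+1$ if the set is empty. Given $c,p\in\mathbb R^n_+$ and $\lambda\ge0$, let
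$$S_\lambda=\{j:c_j\le\lambda\},\qquad R_\lambda=\{j:p_j>\lambda\}.$$
We integrate over these level sets, a standard device in submodular optimization [7].

**Lemma 2.4** *Let $P$ be a schedule with incidence vector $\chi^P$, and suppose $b^\emptyset_{k_P(N)-1}=0$. For all $c,p\ge0$ there is a point $(x^P,v^P,\chi^P)\in X(G)$ with*
$$cx^P-pv^P\le\int_0^\infty\Bigl(b^{R_\lambda}_{k_P(S_\lambda)-1}-u(R_\lambda)\Bigr)\,d\lambda .$$

**Proof.** By hypothesis the integrand vanishes for large $\lambda$. Consider the linear program that minimizes $cx-pv$ subject to (1), (2), $x\ge0$, and $x_j=0$ for $j\notin\Lambda(P)$. It is bounded. It is also feasible, since $d_{1t}\le0$ for all $t<k_P(N)$.

Take an optimal solution and truncate its cumulative production at $b_n^N$. This increases no $x_j$. It preserves (1), whose right side never exceeds $b_n^N$. Since $b_n^N\le M$, we obtain an optimal solution $(x^P,v^P)$ satisfying (3).

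Let $\gamma_t\ge0$ be optimal dual multipliers for (1), and put $\pi_j=\sum_{t\ge j}\gamma_t$. Then $\pi_1\ge\dots\ge\pi_n\ge0$, and $\pi_j\le c_j$ for $j\in\Lambda(P)$. By duality,
$$cx^P-pv^P=\sum_{j\in N}\bigl(d_j\pi_j+u_j\min\{p_j,\pi_j\}-u_jp_j\bigr).$$
The set $\{j:\pi_j>\lambda\}$ has the form $[t(\lambda)]$, so this expression equals
$$\int_0^\infty\bigl(D^{R_\lambda}_{t(\lambda)}-u(R_\lambda)\bigr)\,d\lambda .$$
Every $j\in\Lambda(P)\cap S_\lambda$ has $\pi_j\le\lambda$. Hence $t(\lambda)<k_P(S_\lambda)$, and the bound follows. ∎

Let $\phi$ be a rational flow satisfying (4), and let $K$ be a positive integer with $K\phi$ integral. A *splitting* is a list of $K$ schedules that uses each arc $a$ exactly $K\phi_a$ times. The next lemma is a form of the max-flow min-cut theorem. The submodularity assertion is classical for flows with several sinks [8].

**Lemma 2.5** *In any set-up network, the largest number of schedules meeting $Q$ in a splitting is $K\rho(Q)$. The function $\rho$ is submodular, and a minimum guard can be found by one maximum flow computation.*

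**Proof.** Every schedule meeting $Q$ uses an arc of a minimum guard, so the number is at most $K\rho(Q)$.

Subdivide each arc $a$ by a midpoint, and give both halves capacity $K\phi_a$. Let $V_Q$ be the set of midpoints of the arcs whose labels intersect $Q$. Let $\kappa(Q)$ be the minimum capacity of the cut leaving a node set $W$ with $o\in W$ and $W\cap V_Q=\emptyset$. The arcs with a half in such a cut guard $Q$, so $\kappa(Q)\ge K\rho(Q)$.

There are $\kappa(Q)$ paths from $o$ to $V_Q$ that together respect the capacities. Completing their last arcs gives paths of $G$ that meet $Q$ and use each arc $a$ at most $K\phi_a$ times. If one of them ends at a node other than $e$, flow conservation provides a leaving arc with spare capacity. So all of them can be prolonged to schedules. The unused capacities form an integral $o$–$e$ flow, which we decompose into further schedules. This gives a splitting in which at least $\kappa(Q)$ schedules meet $Q$.

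The first assertion follows. So does $\kappa=K\rho$, and thus a minimum cut yields a minimum guard. Finally, let $W,W'$ be optimal for $Q,Q'$. Then $W\cap W'$ is admissible for $Q\cup Q'$, and $W\cup W'$ is admissible for $Q\cap Q'$. Submodularity of cut capacities therefore gives that of $\rho$. ∎

Call a network *reduced* if parallel arcs have different labels and every node other than $o,e$ has at least two entering arcs. For distinct arcs $a,a'$ with the same tail, say that $a$ *dominates* $a'$ if $\Lambda(P)\supseteq\Lambda(P')$ for every lens $(P,P')$ with first arcs $a,a'$ respectively.

Nestedness orders the two sides of each lens separately. We now show that in a reduced network this order can be read from the first arcs. The backward construction of two disjoint paths is borrowed from work on linkages in acyclic digraphs [11].

**Lemma 2.6** *In a reduced nested network, of any two arcs with the same tail, one dominates the other.*

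**Proof.** For a node $q$, let $\ell(q)$ be the largest period occurring on a path from $o$ to $q$, or $0$ if there is none. Periods on paths ending at $q$ are at most $\ell(q)$, and periods on paths starting at $q$ exceed $\ell(q)$. As $\ell$ does not decrease along arcs, there is a topological order $\prec$ along which $\ell$ is non-decreasing.

Let $a,a'$ have a common tail and heads $r,r'$. If $r=r'$, the only lens to consider is $(a,a')$ itself. So assume $r\prec r'$. Call a period *early* if it is at most $\ell(r)$, and *late* otherwise. Every lens with first arcs $a,a'$ has the form $(aH,a'H')$, where $H$ starts at $r$ and $H'$ starts at $r'$. The path $H'$ may be a single node. Both $H$ and $H'$ carry only late periods.

Call a pair of paths $(B,B')$ a *witness* if:

- $B$ ends at $r$, and $B'$ ends with the arc $a'$;
- they have the same first node and no other common node;
- all their nodes except $r'$ are $\preceq r$;
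- some early period lies on exactly one of them.

*1) A witness implies the conclusion.* For every lens $(aH,a'H')$, the pair $(BH,B'H')$ is also a lens. The distinguishing early period lies on just one of its sides, and that side does not depend on $H,H'$. By nestedness, the label of that side always contains the label of the other.

If $a$ and $a'$ differ in their early periods, then $(a,a')$ is itself a witness and we are done. Otherwise $aH$ and $a'H'$ have the same early periods. Their late periods are those of $BH$ and $B'H'$ respectively. So their labels are again ordered in the same direction for all $H,H'$.

*2) A witness exists.* Start with $B$ equal to the single node $r$, and $B'=a'$. We extend these paths backwards. We maintain that they are node-disjoint, and that every node other than the two first nodes comes after both first nodes in $\prec$.

Let $s$ be the later of the two first nodes and $s'$ the earlier. Then $s'\prec s\preceq r\prec r'$, so $s\ne o,e$. If an arc enters $s$ from a node other than $s'$, prepend it to the path starting at $s$. Both properties are preserved.

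Eventually all arcs entering $s$ come from $s'$. Since the network is reduced, two of them have different labels. These labels consist of early periods and are disjoint from the label of the path starting at $s$. Prepending one arc or the other thus gives that path two different sets of early periods. At least one of these sets differs from the set of early periods of the other path, and this choice gives a witness. ∎

The next lemma builds a convex combination greedily in topological order. Constructions of this kind are used in [3] for the path polytope and for the classical lot-sizing set. Here a single construction must be optimal for a two-parameter family of sets.

**Lemma 2.7** *Let $G$ be nested and $c\in\mathbb R^n_+$. There is one splitting in which, for all $i\in N$ and $\lambda\ge0$, exactly $K\rho(S_\lambda\cap[i])$ schedules meet $S_\lambda\cap[i]$.*

**Proof.** By Lemma 2.5 it suffices to find a splitting that maximizes all these numbers simultaneously.

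*1) Reduction.* Delete the arcs with zero flow and the nodes left isolated. Then apply the following operations as long as possible.

- Merge two parallel arcs with the same label, adding their flows.
- If $r\ne o,e$ has a single entering arc $a=(q,r)$, delete $r$. Replace each arc $a'=(r,r')$ by an arc $(q,r')$ with label $\Lambda(a)\cup\Lambda(a')$ and flow $\phi_{a'}$.

Each operation lowers the number of arcs. Neither changes the lists $(\Lambda(P_1),\dots,\Lambda(P_K))$ that arise from splittings.

Deletion and merging clearly preserve nestedness. After the second operation, a lens containing at most one new arc comes from an old lens with the same labels. A lens with a new arc on each side must start at $q$. It comes from an old lens starting at $r$, with $\Lambda(a)$ added to both labels. We may therefore assume that $G$ is reduced and nested, and that $K\phi_a\ge1$ for all $a$.

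*2) Construction.* At each node $q\ne e$, list the leaving arcs as $a_1,\dots,a_m$ so that each dominates the next. Such a list exists by Lemma 2.6: insert the arcs one at a time, each just before the first listed arc that it dominates, or at the end if there is none.

Place $K$ numbered tokens at $o$, and process the nodes in the order $\prec$ used in Lemma 2.6. The *price* of a token is the least $c_j$ over the periods on its route so far, or $+\infty$ if there are none. At $q$, sort the tokens present by non-increasing price. Send the first $K\phi_{a_1}$ along $a_1$, the next $K\phi_{a_2}$ along $a_2$, and so on. The routes of the tokens form the *greedy splitting*.

*3) Optimality.* Fix $Q=S_\lambda\cap[i]$. Take a splitting that is optimal for $Q$ and makes the greedy decisions at all nodes before $q$. We modify it so that it stays optimal and also makes the greedy decisions at $q$. Induction along $\prec$ then finishes the proof.

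The same tokens reach $q$ in both splittings, by the same routes. Permuting their continuations from $q$ always gives another splitting. If $\ell(q)\ge i$, no continuation meets $Q$, and a suitable permutation gives the greedy decisions without loss.

Suppose $\ell(q)<i$. Call a token at $q$ *served* if its route so far meets $Q$. A token is unserved exactly when its price exceeds $\lambda$. So the greedy rule sends out the unserved tokens first.

Assume that in the optimal splitting a served token leaves by $a_h$ and an unserved token by $a_{h+1}$. Follow their routes to the next common node. The two segments form a lens, and we interchange them. The served token still meets $Q$. The label of the other token's schedule can only grow, since $a_h$ dominates $a_{h+1}$. So the splitting remains optimal. The sum of the indices of the arcs by which the unserved tokens leave $q$ has decreased, so after finitely many steps no such pair remains.

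At that point no served token uses an arc $a_h$ while an unserved token uses an arc $a_{h'}$ with $h'>h$. Indeed, take such a pair with $h'-h$ least. Then $h'>h+1$, and any token on $a_{h+1}$ gives a closer pair. Such a token exists because $K\phi_{a_{h+1}}\ge1$.

Each arc leaving $q$ now carries as many unserved tokens as in the greedy splitting. Permuting continuations among the unserved tokens, and among the served tokens, gives the greedy decisions at $q$. It does not change the number of schedules meeting $Q$. ∎

**Proof of Theorem 2.2.** By Proposition 2.1, the rational polytope defined by (2)–(4) and (6) contains $X(G)$. It remains to show that each of its rational points $(x,v,\phi)$ lies in $\operatorname{conv}(X(G))$. Let
$$\Sigma=\{(x',v'):(x',v',\phi)\in\operatorname{conv}(X(G))\}.$$

Take any $c,p\ge0$, and let $P_1,\dots,P_K$ be the splitting of Lemma 2.7. For any schedule $P$, the number $b^R_{k_P(S)-1}$ is the sum of $w_i^R$ over those $i$ for which $P$ does not meet $S\cap[i]$. Lemmas 2.7 and 2.3 therefore give, for all $\lambda\ge0$,
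$$\frac1K\sum_{h=1}^K b^{R_\lambda}_{k_{P_h}(S_\lambda)-1}
=\sum_{i\in N}w_i^{R_\lambda}\bigl(1-\rho(S_\lambda\cap[i])\bigr)
\le x(N\setminus S_\lambda)+u(R_\lambda)-v(R_\lambda).\tag{9}$$
For large $\lambda$ we have $S_\lambda=N$ and $R_\lambda=\emptyset$, so the right side is zero. The terms on the left are non-negative. Hence every $P_h$ satisfies the hypothesis of Lemma 2.4.

Averaging the points supplied by that lemma gives $(x',v')\in\Sigma$. By (9),
$$cx'-pv'\le\int_0^\infty\bigl(x(N\setminus S_\lambda)-v(R_\lambda)\bigr)\,d\lambda=cx-pv.\tag{10}$$

In particular $\Sigma$ is a non-empty polytope. Every inequality valid for the polyhedron $\Sigma+(\mathbb R_+^n\times\mathbb R_-^n)$ has the form $cx'-pv'\ge\delta$ with $c,p\ge0$. By (10), $(x,v)$ satisfies all of them. So there is $(x',v')\in\Sigma$ with $x'\le x$ and $v'\ge v$.

Write $(x',v',\phi)$ as a convex combination of points $(x^h,v^h,\phi^h)\in X(G)$. By (2) and (3), there are $\alpha_j,\beta_j\in[0,1]$ with
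$$x_j=(1-\alpha_j)x_j'+\alpha_jMy_j,\qquad v_j=\beta_jv_j'.$$
Replace $x_j^h$ by $(1-\alpha_j)x_j^h+\alpha_jMy_j^h$, and $v_j^h$ by $\beta_jv_j^h$. Production can only rise and sales can only fall, within their bounds, so the new points are in $X(G)$. The same convex combination now equals $(x,v,\phi)$. ∎

## 3 $ULS^3$ with Start-ups and Readiness Levels

We first give two ways of obtaining nested networks.

**Proposition 3.1**

1. *Suppose the nodes of a set-up network are arranged in layers, each linearly ordered, and every arc goes from one layer to the next. Suppose no two arcs $(q,r),(q',r')$ between the same layers have $q<q'$ and $r>r'$. Suppose that for each period $j$, the arcs whose labels contain $j$ are exactly those entering some upper set of one layer. Then the network is nested.*
2. *Nestedness is preserved by joining two networks in series, with the periods of the first preceding those of the second. It is also preserved by adding an arc with empty label from the source to the sink.*

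**Proof.** 1) The two sides of a lens use different nodes in each interior layer. As arcs do not cross, the same side is higher in all these layers. The sides end at the same node, so the label of the higher side contains that of the lower.

2) A lens of a series composition lies in one of the two parts. A lens using the added arc has a side with empty label. ∎

Part 2 covers the ordinary network. There $\rho(Q)=\min\{1,y(Q)\}$. The upper bound comes from the obvious guards. For the lower bound, give each set-up first to the tokens that have not yet met $Q$, and apply Lemma 2.5. Write
$$b_{jt}^R=b_t^R-b_{j-1}^R=\sum_{i=j}^tw_i^R .$$
By Lemma 2.3, the inequalities needed in Theorem 2.2 are then
$$x(T\setminus S)+\sum_{j\in S}b^R_{jt}y_j\ge v(R)+d_{1t},$$
and we recover the main theorem of [6].

Part 2 also covers hierarchical set-ups of any depth, in which a block of consecutive periods can be used only if a major set-up is made for that block.

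Part 1 covers a machine with readiness levels $0,\dots,m$, such as cold, warm and hot. Before each period the machine goes through a prescribed sequence of steps. In a *down step* it keeps its level or loses one, and in an *up step* it keeps its level or gains one. Production requires the level to be at least a threshold, which may depend on the period. Individual moves may be forbidden. Each step gives a layer without crossing arcs, and the last layer is joined to a sink. Theorem 2.2 thus gives the convex hull for all such machines.

We now make the case of start-ups explicit. Let $X^{SC}$ be the set of $(x,v,y,z)$, with $y,z$ integral, that satisfy (1)–(3) and
$$0\le z_j\le y_j\le1,\qquad y_j-y_{j-1}\le z_j\qquad(j\in N),\tag{11}$$
where $y_0=0$. These constraints allow the machine to be switched off and restarted between consecutive periods. For $j\in S$, let $j^-$ be the preceding element of $S$, or $0$ if there is none.

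**Theorem 3.2** *The polytope $\operatorname{conv}(X^{SC})$ is described by (2), (3), (11) and*
$$x(T\setminus S)+\sum_{j\in S\setminus Z}b_{jt}^R\,y_j+\sum_{j\in Z}b_{jt}^R\,(z_{j^-+1}+\dots+z_j)\ \ge\ v(R)+d_{1t}\tag{12}$$
*for all $t\in N$, $T=[t]$, $Z\subseteq S\subseteq T$ and $R\subseteq T$ with $w_t^R>0$.*

**Proof.** Take two levels, off and on, and start from off. Use one down step followed by one up step in each period. The flows in period $j$ are as follows.

| Step | on → on | change of level | off → off |
|---|---|---|---|
| down | $y_j-z_j$ | $y_{j-1}-y_j+z_j$ | $1-y_{j-1}$ |
| up | $y_j-z_j$ | $z_j$ | $1-y_j$ |

The unreachable arcs of period 1 are omitted. This identifies the solutions of (11) affinely with the unit flows, preserving integrality. The network is nested by Proposition 3.1.

Fix a rational solution of (11) and a set $S$. For $j\in S$ put $\mu_j=\min\{y_j,\ z_{j^-+1}+\dots+z_j\}$. We claim that
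$$\rho(S)=\min\{1,\mu(S)\}.\tag{13}$$

For each $j\in S$, choose either the arcs labelled $\{j\}$ or the start-up arcs of periods $j^-+1,\dots,j$. The chosen arcs guard $S$. Indeed, if $j$ is the first period of $S$ on a schedule, then the machine is off in period $j^-$ and on in period $j$. This proves "$\le$" in (13).

For the reverse inequality, construct a splitting by giving the upper arc at each node first to the tokens that have not yet met $S$. Let $\beta_i$ be the fraction of tokens that do not meet $S\cap[i]$. Let $\alpha_i$ be the fraction that are on in period $i$ and do not meet $S\cap[i-1]$. Put $\alpha_i'=0$ if $i\in S\cup\{0\}$, and $\alpha'_i=\alpha_i$ otherwise.

After the down step of period $i$, the fraction that are on and have not met $S$ is $\eta=\min\{\alpha'_{i-1},y_i-z_i\}$. Hence
$$\alpha_i=\eta+\min\{z_i,\beta_{i-1}-\eta\}=\min\{\alpha'_{i-1}+z_i,\ y_i,\ \beta_{i-1}\}.$$
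Let $j\in S$. Using $y_i\le y_{i-1}+z_i$, induction on $i$ gives
$$\alpha_i=\min\{z_{j^-+1}+\dots+z_i,\ y_i,\ \beta_{j^-}\}\qquad(j^-<i\le j).$$
Thus $\beta_j=\beta_{j^-}-\alpha_j=\max\{0,\beta_{j^-}-\mu_j\}$. As $\beta_0=1$, the fraction of tokens meeting $S$ is $\min\{1,\mu(S)\}$. Lemma 2.5 now gives (13).

In (12), let $\nu_j$ be the expression multiplying $b_{jt}^R$. Then
$$\sum_{j\in S}b_{jt}^R\nu_j=\sum_{i\in T}w_i^R\,\nu(S\cap[i]).$$
Each $\nu(S\cap[i])$ is at least the flow on a guard of $S\cap[i]$. So (12) is valid by Proposition 2.1.

Conversely, take a rational point outside $\operatorname{conv}(X^{SC})$ that satisfies (2), (3) and (11). By Theorem 2.2 and Lemma 2.3, it violates an inequality (6) with $\phi(C_i)=\rho(S\cap[i])<1$ for all $i\in T$. By (13), these values equal $\mu(S\cap[i])$. The point therefore violates (12) with $Z=\{j\in S:\mu_j<y_j\}$. ∎

For $u=0$ and $d\ge0$, the inequalities (12) reduce to those of van Hoesel, Wagelmans and Wolsey [12]. For $Z=\emptyset$ they are those of [6].

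## 4 $ULS^3$ with Non-nested Set-ups

Let $G$ be a set-up network on periods $2,\dots,n$. Form $G^+$ by joining a new source to the old one by two arcs, labelled $\{1\}$ and $\emptyset$. Period 1 then has an independent set-up, which may represent an optional initial purchase. For such networks we can say exactly when a description of the above kind exists.

**Theorem 4.1** *The following statements are equivalent.*

1. *$G$ is nested.*
2. *For all admissible $d,u,M$, the system (2)–(4), (6) describes $\operatorname{conv}(X(G^+))$.*
3. *For all admissible $d,u,M$, the polytope $\operatorname{conv}(X(G^+))$ has a linear description in $(x,v,\phi)$ in which every coefficient of $x$ and $v$ is $0$ or $\pm1$.*

**Proof.** Statement 1 implies statement 2 by Proposition 3.1 and Theorem 2.2. Statement 2 clearly implies statement 3. We assume that $G$ is not nested and disprove statement 3.

There are a lens $(P,P')$ and periods $j<k$ with $j\in\Lambda(P)\setminus\Lambda(P')$ and $k\in\Lambda(P')\setminus\Lambda(P)$. Extend $P$ and $P'$ to schedules of $G$ by common initial and final segments. A period occurs at most once on a schedule, so these segments contain neither $j$ nor $k$.

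Take $d=0$, $u_j=u_k=1$, all other sales bounds zero, and $M\ge2$. Let $\phi^*$ be $\frac12$ on the two new arcs and $\frac12(\chi^P+\chi^{P'})$ on $G$. We record only the coordinates $(x_1,x_j,x_k;v_j,v_k)$, all other production and sales being zero. Consider
$$\xi^*=(1,\tfrac12,\tfrac12;\,1,1)$$
with flow $\phi^*$. It satisfies (2)–(4).

*1) The point $\xi^*$ is not in the convex hull.* Suppose it is a convex combination of points of $X(G^+)$. Each of them has $v_j=v_k=1$, produces only in periods $1,j,k$, and follows $P$ or $P'$ in $G$. Those with $y_1=0$ have total weight $\frac12$. They must produce in period $j$, so they follow $P$. Then they cannot produce in period $k$, and so they have $x_j\ge2$. This gives $x_j^*\ge1$, a contradiction.

*2) The point $\xi^*$ satisfies every valid inequality with coefficients $0,\pm1$ on $x$ and $v$.* The set $X(G^+)$ is closed under replacing $x_i$ by $My_i$ and under replacing $v_i$ by $0$. In a valid inequality of the form "$\ge$", we may therefore replace each term $-x_i$ by $-My_i$ and delete each term $+v_i$. The result is valid, and together with (2) and (3) it implies the original. So it suffices to consider valid inequalities
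$$x(U)-v(R)+\gamma\phi\ge\delta.\tag{14}$$

The convex hull contains the following two points, both with flow $\phi^*$:
$$\xi^1=\tfrac12(1,0,1;1,1)+\tfrac12(0,2,0;1,1)=(\tfrac12,1,\tfrac12;\,1,1),$$
$$\xi^2=\tfrac12(2,0,0;1,1)+\tfrac12(0,0,1;0,1)=(1,0,\tfrac12;\,\tfrac12,1).$$
In each line the first summand has $y_1=1$ and the second has $y_1=0$. The summands follow $P',P$ in the first line and $P,P'$ in the second.

If $j\notin U$, the left side of (14) is at least as large at $\xi^*$ as at $\xi^1$. If $j\in U$, it is at least as large at $\xi^*$ as at $\xi^2$. In both cases $\xi^*$ satisfies (14). ∎

A small change in the set-up rules can destroy nestedness. Suppose immediate restarts are forbidden, so that $z_j=y_j(1-y_{j-1})$. The natural network has an on node and an off node in each period, with all four transitions. The state sequences (off, on, off, off) and (off, off, on, off) form a lens with incomparable labels. With an independent first period, this model therefore needs, for some data, coefficients other than $0,\pm1$ on production and sales.

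## 5 Separation

The algorithm of [6] uses minimum cuts and relies on $b_{jt}^R$ being additive in $R$, which holds when $d\ge0$. With negative demands additivity is lost. For $ULS^3$, polynomial separation still follows from the dynamic program of [6] through the ellipsoid method. We give a combinatorial algorithm that applies to every set-up network.

**Theorem 5.1** *Let $G$ be any set-up network, let $d$ have arbitrary signs, and let $(x,v,\phi)$ be a rational point satisfying (2)–(4). A violated inequality (6) can be found, or shown not to exist, by minimizing one submodular function on $2n$ elements. Each evaluation takes $n$ maximum flow computations. For the $(t,S,R)$ inequalities and for (12), each evaluation takes $O(n)$ operations.*

**Proof.** By Lemma 2.3 it suffices to minimize $g$. The proof of that lemma turns a negative value into a violated inequality. Put $U=N\setminus S$, and regard $(U,R)$ as a subset of two disjoint copies of $N$. The terms of (7) outside the sum are modular. So we must show that
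$$\Phi(U,R)=\sum_{i\in N}w_i^R\,\psi_i(U),\qquad\text{where }\psi_i(U)=1-\rho([i]\setminus U),$$
is supermodular.

By Lemma 2.5 and the monotonicity of $\rho$, each $\psi_i$ is non-decreasing and supermodular. Also $\psi_1\ge\dots\ge\psi_n\ge\psi_{n+1}:=0$. We check that the second difference of $\Phi$ is non-negative for each pair of distinct elements.

*Both elements are added to $U$.* This case follows from $w_i^R\ge0$.

*One is added to $U$ and one to $R$.* We have
$$w_i^R=\max\Bigl\{0,\ \min_{0\le\tau<i}\bigl(D_i^R-D_\tau^R\bigr)\Bigr\},$$
which is non-decreasing in $R$. The second difference is thus a sum of products of non-negative first differences.

*Both are added to $R$.* Summation by parts gives
$$\Phi(U,R)=\sum_{i\in N}b_i^R\bigl(\psi_i(U)-\psi_{i+1}(U)\bigr).$$
So it is enough that $b_i^R$ be supermodular in $R$. Let $b_i^R=D_t^R$ and $b_i^{R'}=D_{t'}^{R'}$, where by symmetry $t\le t'\le i$. Comparing the coefficients of each $u_j$ gives
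$$b_i^{R\cap R'}+b_i^{R\cup R'}\ge D_t^{R\cap R'}+D_{t'}^{R\cup R'}\ge D_t^R+D_{t'}^{R'},$$
as required.

To evaluate $g$ we need the numbers $w_i^R$ and $\rho(S\cap[i])$. The former take $O(n)$ operations, and the latter are given by Lemma 2.5. For ordinary set-ups and for start-ups, the formulas of Section 3 give all the values $\rho(S\cap[i])$ in one pass. ∎

A submodular function given by an evaluation oracle can be minimized by a combinatorial strongly polynomial algorithm [4], [10]. In particular, the $(t,S,R)$ inequalities can be separated in this way for arbitrary safety stocks.

## 6 Extensions

Our results do not cover backlogging, production capacities or upper bounds on stocks. We have also not determined which of the inequalities (6) define facets.

Theorem 4.1 shows that non-nested networks can require inequalities of a different type. The model without immediate restarts is a natural first case in which to look for them. On the algorithmic side, the function in Theorem 5.1 has much more structure than a general submodular function, and it would be useful to have a faster separation algorithm that exploits it.
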